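# Limits of accuracy for the optimal control solution of Goursat-Darboux inverse problems in domains with curvilinear boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately least-squares optimal control with an $L^2$ penalty recovers the source of a semilinear Goursat-Darboux system. The state is observed with $L^2$ error $\delta$ in a domain bounded by the axes and an arbitrary non-increasing curve. For every $C^2$ source that has no zero on the curve and does not touch the control constraints, the area of a boundary layer gives the exact order of the worst-case error. This order is $\delta^{1/5}$ if the curve is oblique on a set of positive length, and $(\delta\log(1/\delta))^{1/3}$ for a finite staircase. Every exponent between $1/5$ and $1/3$ occurs. For unconstrained linear systems we find, in the first two cases, the exact asymptotic error of the best estimate in the Krylov space generated by the state and co-state equations. In the oblique case, as $\delta\to0$, no such estimate lowers the worst-case error of the best-tuned optimal control by more than 3%.

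## 1. Introduction.

One use of optimal control theory for Goursat-Darboux systems is the identification of an unknown source. We consider the state equation

$$x_{st}=A_1(s,t)x_s+A_2(s,t)x_t+f(s,t,x)+u,\qquad x(s,0)=x(0,t)=0 \tag{1.1}$$

in a domain $G$ bounded by the axes and a non-increasing curve $(\gamma)$. An observation $\tilde x$ differs by at most $\delta$, in $L^2(G)$, from the state produced by a source $u^\dagger$. The source is estimated by a minimizer $\hat u$ of

$$J_\varepsilon(u):=\iint_G\{|x-\tilde x|^2+\varepsilon^2|u|^2\}\,ds\,dt. \tag{1.2}$$

Belbas [B] derived Hamiltonian equations, side conditions and an extremum principle for such domains. He proposed (1.2) for an inverse problem about tsunamis, without an error analysis. His side conditions point to an obstruction. In the unconstrained problem, $\hat u$ is a multiple of the co-state, and on an oblique arc the co-state vanishes together with its first derivatives ([B], theorem 4.1). Thus $\hat u$ must be wrong near $(\gamma)$, however smooth $u^\dagger$ is, unless $u^\dagger$ vanishes there.

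We measure this obstruction exactly. Let $u^\dagger$ be of class $C^2$, without zeros on $(\gamma)$, and with values in the interior of the control set. Let $w(\varepsilon)$ be the area of the set of points whose domain of influence in $G$ has area at most $\varepsilon$. Under the assumptions of section 2, we prove the following.

(1). For every non-increasing curve, the worst-case error with the best parameter has the order $\sqrt{w(\varepsilon_\delta)}$, where $\varepsilon_\delta^2w(\varepsilon_\delta)=\delta^2$. A single observation gives the lower bound for all values of the parameter (theorem 4.1).

(2). For the piecewise $C^2$ curves of [B], only two orders occur: $(\delta\log(1/\delta))^{1/3}$ for staircases, and $\delta^{1/5}$ otherwise. Less regular curves give all intermediate exponents (corollary 5.1).

(3). For unconstrained linear systems, we find the exact asymptotic error of the best estimate in the Krylov space (theorem 5.3). With an oblique arc it is

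$$5^{1/10}\Big(\frac4\pi\int_{(\gamma)}|u^\dagger|^2\sqrt{|ds\,dt|}\Big)^{2/5}\delta^{1/5},$$

and it is asymptotically at least 97% of the error of (1.2). For a staircase the integral is replaced by a sum over the corners, in which a re-entrant corner has one third of the weight of a salient one.

These lower bounds concern (1.2) and Krylov methods. They do not cover methods that penalize derivatives of $u$ or use its boundary values as prior information.

The functional (1.2) is a Tikhonov functional. Its error is known to be governed by the spectral distribution of $u^\dagger$, or equivalently by approximation from the range of the adjoint operator [EHN, N, FHM]. Our Hilbert space arguments follow that theory, which leaves these quantities to be found in each problem. Boundary conditions were shown to limit the rate of one-dimensional smoothing and deconvolution in [RR]. The closest work on our operator is [HFP], which finds the order of the singular values of mixed integration on a cube. We know of no earlier determination of the error on a non-rectangular Goursat domain.

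The geometry has a counterpart in probability. The contrast between logarithmic and square-root laws, and the Lorentzian length $\int\sqrt{|ds\,dt|}$, occur in the study of Pareto maxima of random points [D, G, BHLT]. Remark 3.1 makes the connection precise. Our boundary layer and its covering by rectangles are analogous to the wet part and the cap coverings of [BL].

## 2. Statement of the problem.

Let $(\gamma)$ be a simple continuous curve from $(0,b)$ to $(a,0)$ along which $s$ does not decrease and $t$ does not increase. It meets the axes only at its end points. No smoothness is assumed. The exterior unit normal $(n_1,n_2)$ exists almost everywhere with respect to arc length $\mu$.

We call $(\gamma)$ *partly oblique* if $n_1n_2>0$ on a set of positive length. We call it a *staircase* if it consists of finitely many horizontal and vertical segments. A piecewise $C^2$ curve is of one of these two kinds.

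With the notation of [B], we set

$$W(s,t):=[0,s]\times[0,t],\qquad G:=\bigcup_{P\in(\gamma)}W(P),\qquad E(s,t):=\{(\sigma,\tau)\in G:\sigma\ge s,\ \tau\ge t\}.$$

In the coordinates $\xi=s-t$, $\eta=s+t$, the curve is the graph of a 1-Lipschitz function $\Gamma$, and

$$G=\{-b\le\xi\le a,\ |\xi|\le\eta\le\Gamma(\xi)\}. \tag{2.1}$$

The area $e(s,t):=|E(s,t)|$ is continuous on $G$ and vanishes exactly on $(\gamma)$. The *boundary layer* and its area are

$$G_\varepsilon:=\{P\in G:e(P)\le\varepsilon\},\qquad w(\varepsilon):=|G_\varepsilon|.$$

Appendix A shows that $w$ is concave, that

$$w(\kappa\varepsilon)\ge\kappa w(\varepsilon)\qquad(0<\kappa\le1), \tag{2.2}$$

and that

$$\varepsilon\big(1+\log(|G|/\varepsilon)\big)\le w(\varepsilon)\le(a+b)\sqrt\varepsilon\qquad(0<\varepsilon\le|G|). \tag{2.3}$$

We define $\varepsilon_\delta$ and $r(\delta)$ by

$$r(\delta)=\sqrt{w(\varepsilon_\delta)}=\delta/\varepsilon_\delta. \tag{2.4}$$

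In (1.1), $x$ and $u$ take values in $\mathbb R^n$. The matrices $A_1,A_2$ are $C^1$ near $G$, and $f$ is continuous and uniformly Lipschitz in $x$. The system is *linear* if $f=A_0(s,t)x$. Admissible controls are the $L^2$ functions with values in a closed convex set $\mathbf U$, possibly $\mathbb R^n$. Throughout, $u^\dagger$ is $C^2$ near $G$ and $u^\dagger(G)\subset\operatorname{int}\mathbf U$.

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(G)$. Positive constants $c,C$, and those implied by $\asymp$, may depend on the fixed data but not on $\varepsilon$ or $\delta$.

Let $Su$ be the solution of (1.1), and put

$$Vu(s,t):=\iint_{W(s,t)}u,\qquad\text{so that}\qquad V^*g(s,t)=\iint_{E(s,t)}g.$$

By appendix B, $J_\varepsilon$ has a minimizer, and

$$\|Su-Su'\|\asymp\|V(u-u')\|\qquad\text{for all }u,u'\in L^2(G). \tag{2.5}$$

## 3. Approximation by co-states.

The functions $\psi=V^*g$ are the co-states of the equation $x_{st}=u$ when there is no boundary cost. We measure how well they approximate $u$ by

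$$K(\varepsilon;u)^2:=\min_g\{\|u-V^*g\|^2+\varepsilon^2\|g\|^2\}.$$

For fixed $\varepsilon$, $K$ is a norm in $u$. Writing $\langle u,z\rangle=\langle u-V^*g,z\rangle+\langle g,Vz\rangle$, we obtain

$$|\langle u,z\rangle|\le K(\varepsilon;u)\big(\|z\|^2+\varepsilon^{-2}\|Vz\|^2\big)^{1/2}. \tag{3.1}$$

We shall prove

**Theorem 3.1.** If $u$ is $C^2$ near $G$, then, for all $\varepsilon>0$,

$$\frac1{17}\iint_{G_\varepsilon}|u|^2\le K(\varepsilon;u)^2\le Cw(\varepsilon). \tag{3.2}$$

If $u$ has no zero on $(\gamma)$, all three quantities are of the same order.

The lower bound rests on a quantitative form of the side conditions.

**Lemma 3.1.** If $z$ vanishes outside $G_\varepsilon$, then $\|Vz\|\le4\varepsilon\|z\|$.

**Proof:** Let $l(s,t)$ be the length of the horizontal segment of $G$ to the right of $(s,t)$, and let $y(s,t):=\int_0^tz(s,\tau)\,d\tau$. The dual form of Hardy's inequality is

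$$\int_0^L\Big|\int_0^sy\Big|^2ds\le4\int_0^L(L-s)^2|y|^2ds.$$

Applied on each horizontal line, it gives $\|Vz\|\le2\|ly\|$.

Fix $s$, and let $t_0$ be the least $t$ with $(s,t)\in G_\varepsilon$. For $t>t_0$, the rectangle $[s,s+l(s,t)]\times[t_0,t]$ lies in $E(s,t_0)$. Hence $l(s,t)\le\varepsilon/(t-t_0)$. Since $y=0$ for $t\le t_0$, Hardy's inequality on each vertical line gives $\|ly\|\le2\varepsilon\|z\|$. ///

For the upper bound we cover $(\gamma)$ by rectangles of area comparable to $\varepsilon$ whose shapes change gradually.

**Definition 3.1.** For $k\in\mathbb Z$, put $\alpha_k:=2^k\sqrt\varepsilon$ and $\beta_k:=2^{-k}\sqrt\varepsilon$. A *chain* is a sequence $(P_i,k_i)$, $0\le i\le N$, in which $k_i\in\mathbb Z$ and the points $P_i=(s_i,t_i)$ run in order along $(\gamma)$ from $(0,b)$ to $(a,0)$. Each step must be of one of two types:

- a *turn*: $P_i=P_{i-1}$ and $|k_i-k_{i-1}|=1$;
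- a *move*: $k_i=k_{i-1}$, $s_i-s_{i-1}\le\alpha_{k_i}$ and $t_{i-1}-t_i\le\beta_{k_i}$.

We write $R_i:=\{|s-s_i|\le2\alpha_{k_i},\ |t-t_i|\le2\beta_{k_i}\}$. ///

**Lemma 3.2.** For small $\varepsilon$, there is a chain with $N\le Cw(\varepsilon)/\varepsilon$.

**Proof:** Starting from $Q_0=(0,b)$, let $Q_j$ be the first point after $Q_{j-1}$ for which the rectangle $B_j$ with opposite corners $Q_{j-1},Q_j$ has area $\varepsilon$. Denote its width and height by $a_j,b_j$. The process stops at some $Q_p$.

The remaining arc spans a rectangle of area less than $\varepsilon$. We enlarge its sides to numbers $a_{p+1}\le a$, $b_{p+1}\le b$ with product $\varepsilon$. All the $a_j$ lie in $[\varepsilon/b,a]$.

The $j$-th arc can be traversed in two moves at the level $k$ for which $\alpha_k\le a_j<2\alpha_k$. Put $r_j:=\log(a_j/a_{j+1})$. Inserting turns at the points $Q_j$, we obtain a chain with

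$$N\le C\sum_{j=1}^p(1+|r_j|). \tag{3.3}$$

For $1\le j<p$, let $D_j$ be the rectangle of width $a_j$ and height $b_{j+1}$ with upper right corner $Q_j$. These rectangles lie in $G$ and have disjoint interiors. If $P\in D_j$, then, up to a null set, $E(P)$ is covered by $B_j$, $B_{j+1}$ and the rectangle with opposite corners $P,Q_j$. Thus $P\in G_{3\varepsilon}$ whenever this last rectangle has area at most $\varepsilon$.

Since $|D_j|=\varepsilon\exp r_j$, such points fill an area $\varepsilon\omega(r_j)$, where

$$\omega(r):=\exp r\quad(r\le0),\qquad\omega(r):=1+r\quad(r\ge0).$$

Consequently $\varepsilon\sum_{j<p}\omega(r_j)\le w(3\varepsilon)\le3w(\varepsilon)$.

This estimate does not directly control large negative $r_j$, which correspond to re-entrant bends. However,

$$1+|r|\le3\omega(r)-2r,$$

and the sum of the $r_j$ telescopes. Both $|\sum_{j<p}r_j|$ and $|r_p|$ are at most $\log(ab/\varepsilon)$. The sum in (3.3) is therefore at most $9w(\varepsilon)/\varepsilon+1+3\log(ab/\varepsilon)$. By (2.3), the last two terms are $O(w(\varepsilon)/\varepsilon)$. ///

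**Lemma 3.3.** A chain with the least possible number $N$ of steps satisfies $\|\sum_i1_{R_i}\|^2\le C\varepsilon N$.

**Proof:** Suppose that $R_i$ meets $R_j$. Put $k:=\min(k_i,k_j)$ and $m:=|k_i-k_j|$. Then

$$|R_i\cap R_j|\le16\cdot2^{-m}\varepsilon,\qquad|s_i-s_j|\le4\alpha_{k+m},\qquad|t_i-t_j|\le4\beta_k.$$

At the level $k':=k+\lfloor m/2\rfloor$, the arc between $P_i$ and $P_j$ can be traversed in at most

$$1+|s_i-s_j|/\alpha_{k'}+|t_i-t_j|/\beta_{k'}\le C2^{m/2}$$

moves. Reaching and leaving that level takes $m$ turns in all. By minimality, $|i-j|\le C2^{m/2}$. Hence

$$|R_i\cap R_j|\le C\varepsilon(1+|i-j|)^{-2}.$$

Summation over $i$ and $j$ proves the lemma. ///

**Proof of theorem 3.1:** The lower bound follows from lemma 3.1 and (3.1), with $z=u1_{G_\varepsilon}$. If $u$ has no zero on $(\gamma)$, then $|u|\ge c$ on $G_\varepsilon$ for small $\varepsilon$. Hence $\iint_{G_\varepsilon}|u|^2\ge cw(\varepsilon)$ for all $\varepsilon$.

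Since $K\le\|u\|$, it suffices to prove the upper bound for small $\varepsilon$. Take a shortest chain. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. In the first quadrant, put

$$p_i(s):=\chi\Big(\frac{s_i-s}{\alpha_{k_i}}\Big),\quad q_i(t):=\chi\Big(\frac{t_i-t}{\beta_{k_i}}\Big),\quad\bar p_i:=1_{\{s<s_i\}},\quad\bar q_i:=1_{\{t<t_i\}},$$

$$\psi:=\sum_{i=1}^N(p_i-p_{i-1})q_i,\qquad\bar\psi:=\sum_{i=1}^N(\bar p_i-\bar p_{i-1})\bar q_i.$$

The function $\psi$ is smooth, and its support lies in $G\setminus(\gamma)$. The function $\bar\psi$ is the indicator of an inscribed staircase. Almost everywhere in $G$, it equals 1 outside the rectangles $[s_{i-1},s_i]\times[t_i,t_{i-1}]\subset R_i$.

Since $p_0=\bar p_0=\bar q_N=0$, summation by parts gives

$$\psi-\bar\psi=\sum_{i=1}^N(p_i-p_{i-1})(q_i-\bar q_i)+\sum_{i=1}^{N-1}(p_i-\bar p_i)(\bar q_i-\bar q_{i+1}).$$

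Each term with index $i$ is bounded and is supported in $R_i$. Likewise, $(p_i'-p_{i-1}')q_i'$ is bounded by $C/\varepsilon$ and is supported in $R_i$. Therefore $|1-\psi|+\varepsilon|\psi_{st}|\le C\sum_i1_{R_i}$ almost everywhere in $G$. Lemmas 3.2 and 3.3 yield

$$\|1-\psi\|^2+\varepsilon^2\|\psi_{st}\|^2\le Cw(\varepsilon).$$

Integration from $(\gamma)$ gives $\|\psi\|+\|\psi_s\|+\|\psi_t\|\le C\|\psi_{st}\|$. The choice $g=(u\psi)_{st}$, for which $V^*g=u\psi$, now proves (3.2). ///

**Remark 3.1.** Choose $N$ independent uniform points in $G$, and put $\varepsilon=|G|/N$. The expected number $M_N$ of points not exceeded in both coordinates by another point is

$$M_N=\varepsilon^{-1}\iint_G(1-e/|G|)^{N-1}.$$

The integrand lies between $\frac131_{G_\varepsilon}$ and $\exp(1-e/\varepsilon)$, so (2.2) gives $M_N\asymp w(\varepsilon)/\varepsilon$. Thus, on every domain of our class, $K(\varepsilon;1)^2$ has the order of the expected proportion $M_N/N$ of Pareto maxima. ///

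## 4. The error of the optimal control.

We call $\tilde x$ a *$\delta$-observation* if $\|\tilde x-Su^\dagger\|\le\delta$.

**Theorem 4.1.** (a) For every $\delta$-observation and every $\varepsilon>0$, each minimizer of $J_\varepsilon$ satisfies

$$\|\hat u-u^\dagger\|\le C\big(\sqrt{w(\varepsilon)}+\delta/\varepsilon\big).$$

In particular, the error is at most $Cr(\delta)$ for $\varepsilon=\varepsilon_\delta$.

(b) Suppose that $u^\dagger$ has no zero on $(\gamma)$. For every sufficiently small $\delta$, there is a $\delta$-observation such that

$$\|\hat u-u^\dagger\|\ge c\,r(\delta)$$

for every $\varepsilon>0$ and every minimizer $\hat u$ of $J_\varepsilon$.

**Proof:** Let $u_1$ be any admissible control with $\|\tilde x-Su_1\|\le\delta_1$. Put $d:=\hat u-u_1$ and $\varrho:=\|S\hat u-\tilde x\|$. Minimality gives

$$\varrho^2/\varepsilon^2+\|d\|^2\le\delta_1^2/\varepsilon^2-2\langle u_1,d\rangle.$$

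By (2.5), $\|Vd\|\le C(\varrho+\delta_1)$. We estimate the scalar product by (3.1) and absorb the terms containing $\varrho$ and $d$. The result is

$$\varrho/\varepsilon+\|\hat u-u_1\|\le C\big(K(\varepsilon;u_1)+\delta_1/\varepsilon\big), \tag{4.1}$$

with $C$ independent of $u_1$. Taking $u_1=u^\dagger$ and using theorem 3.1, we obtain (a).

For (b), write $r=r(\delta)$. Fix a nonzero $\zeta\in C_c^\infty(\operatorname{int}G;\mathbb R^n)$. For a constant $M\ge1$, to be chosen, put

$$z:=\partial_s\partial_t\Big[\delta\,\zeta\cos\big((s+t)\sqrt{M/\varepsilon_\delta}\,\big)\Big],\qquad\tilde x:=S(u^\dagger+z).$$

We have $\|Vz\|\le\delta\|\zeta\|$. By (2.5), $\tilde x$ is a $\delta$-observation if $\zeta$ is chosen small enough. For small $\delta$,

$$\|z\|\ge c_1Mr,\qquad\sup|z|\le CMr,\qquad\|z_{st}\|\le CM^2r/\varepsilon_\delta,$$

with constants independent of $M$. For fixed $M$, the control $u^\dagger+z$ is therefore admissible when $\delta$ is small.

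First let $\varepsilon\le\varepsilon_\delta/M^2$. Since $z=V^*z_{st}$,

$$K(\varepsilon;u^\dagger+z)\le K(\varepsilon;u^\dagger)+\varepsilon\|z_{st}\|\le Cr.$$

By (4.1), with $u_1=u^\dagger+z$ and $\delta_1=0$, we have $\|\hat u-u^\dagger-z\|\le C_1r$, where $C_1$ is independent of $M$. We fix $M$ so that $c_1M\ge C_1+1$. Then $\|\hat u-u^\dagger\|\ge r$.

Now let $\varepsilon\ge\varepsilon_\delta/M^2$. By (2.2), $\sqrt{w(\varepsilon)}\ge r/M$, and so $\delta/\varepsilon\le M^3\sqrt{w(\varepsilon)}$. By (4.1), with $u_1=u^\dagger$,

$$\varrho/\varepsilon\le C\sqrt{w(\varepsilon)}. \tag{4.2}$$

Fix $\theta\in(0,1)$ such that $(1-\theta)u^\dagger$ is admissible. For $\kappa\in(0,1)$, put

$$d:=\hat u-u^\dagger,\qquad m:=\|u^\dagger1_{G_{\kappa\varepsilon}}\|,\qquad y:=(\theta u^\dagger+d)1_{G_{\kappa\varepsilon}}.$$

By theorem 3.1 and (2.2), $m\ge c_2\sqrt{\kappa w(\varepsilon)}$.

The controls $\hat u-\tau y$, $0\le\tau\le1$, are admissible by convexity. By (2.5) and lemma 3.1, their states differ from $S\hat u$ by at most $C\tau\kappa\varepsilon\|y\|$. We divide the inequality $J_\varepsilon(\hat u-\tau y)-J_\varepsilon(\hat u)\ge0$ by $\tau$, let $\tau\to0$, and use (4.2). This gives

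$$\langle\hat u,y\rangle\le C_2\kappa\sqrt{w(\varepsilon)}\,\|y\|.$$

The constants $c_2,C_2$ do not depend on $\kappa$.

Suppose that $\|d\|\le\theta m/4$. Then $\langle\hat u,y\rangle\ge\theta m^2-2m\|d\|\ge\theta m^2/2$, while $\|y\|\le2\theta m$. Hence $m\le4C_2\kappa\sqrt{w(\varepsilon)}$. For a sufficiently small fixed $\kappa$, this contradicts the lower bound on $m$. Therefore $\|d\|>\theta m/4\ge cr$. ///

## 5. Exact constants.

In this section, except in corollary 5.1, the system is linear and $\mathbf U=\mathbb R^n$. Write

$$Lv:=v_{st}-A_1v_s-A_2v_t-A_0v.$$

Define $K_S$ in the same way as $K$, with $S$ in place of $V$. Completing squares gives

$$K_S(\varepsilon;u)^2=\langle(I+\varepsilon^{-2}S^*S)^{-1}u,u\rangle=\max_z\{2\langle u,z\rangle-\|z\|^2-\varepsilon^{-2}\|Sz\|^2\}. \tag{5.1}$$

By appendix B, every $\psi\in\operatorname{ran}V^*$ and every $v\in\operatorname{ran}V$ give bounds

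$$K_S(\varepsilon;u)^2\le\|u-\psi\|^2+\varepsilon^2\big(\|\psi_{st}\|+C\|\psi\|_{H^1}\big)^2, \tag{5.2}$$

$$K_S(\varepsilon;u)^2\ge2\langle u,Lv\rangle-\|Lv\|^2-\varepsilon^{-2}\|v\|^2. \tag{5.3}$$

**Theorem 5.1.** For every curve of section 2 and every $u$ that is $C^2$ near $G$, as $\varepsilon\to0$,

$$K_S(\varepsilon;u)^2=\Lambda(u)\sqrt{2\varepsilon}+o(\sqrt\varepsilon),\qquad\Lambda(u):=\int_{(\gamma)}|u|^2\sqrt{n_1n_2}\,d\mu.$$

**Proof:** We use the coordinates (2.1), in which $\partial_s\partial_t=\partial_\eta^2-\partial_\xi^2$. Put $h:=\sqrt\varepsilon$ and $\rho:=\sqrt{1-\Gamma'^2}$, so that $\sqrt{n_1n_2}\,d\mu=\frac12\rho\,d\xi$.

The profile of the layer is

$$\varphi(y):=\exp(-y/\sqrt2)\big(\cos(y/\sqrt2)+\sin(y/\sqrt2)\big).$$

It satisfies $\varphi(0)=1$, $\varphi'(0)=0$, $\varphi''''=-\varphi$, and

$$\int_0^\infty\varphi=I_0+I_2=\sqrt2,\qquad I_0:=\int_0^\infty\varphi^2,\quad I_2:=\int_0^\infty(\varphi'')^2.$$

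Extend $\Gamma$ by $|\xi|$ outside $[-b,a]$. If $\Gamma$ is mollified at a scale $d$, then $d$ times the second derivative tends to zero in $L^2(-b,a)$ as $d\to0$. This follows from the $L^2$ continuity of translations of $\Gamma'$. Choose $d=d(h)$ with $d/h\to0$ sufficiently slowly. The mollified function $\Gamma_h$ then satisfies

$$|\Gamma_h-\Gamma|\le d=o(h),\qquad|\Gamma_h'|\le1,\qquad\Gamma_h'\to\Gamma'\ \text{ and }\ h\Gamma_h''\to0\ \text{ in }L^2(-b,a).$$

Fix a smooth positive function $m(\xi)$, and put

$$q:=\rho^2/m^2,\qquad y^\pm:=\frac{\Gamma_h(\xi)\pm2d-\eta}{h\,m(\xi)}.$$

Let $F$ be $\varphi$ or $\varphi''$, let $B$ be a fixed $C^2$ function, and let $y=y^\pm\ge0$. The chain rule gives

$$h^2\partial_s\partial_t[BF(y)]=BqF''(y)+O\Big(\big(h+h|\Gamma_h''|+|\Gamma_h'-\Gamma'|\big)\exp(-y/2)\Big). \tag{5.4}$$

Since $ds\,dt=\frac12hm\,d\xi\,dy$, both the $L^1$ norm and the squared $L^2$ norm of the remainder are $o(h)$.

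In (5.2), take $\psi=u(1-\varphi(y^-))$ where $y^-\ge0$, and $\psi=0$ elsewhere. This function is $C^{1,1}$ and vanishes near $(\gamma)$, so it belongs to $\operatorname{ran}V^*$. The part of $G$ where $y^-<0$ has area $o(h)$, and $\varepsilon^2\|\psi\|_{H^1}^2=O(h^3)$. By (5.4) and dominated convergence,

$$\limsup_{\varepsilon\to0}h^{-1}K_S^2\le\frac12\int_{-b}^a|u|^2m\,(I_0+q^2I_2)\,d\xi, \tag{5.5}$$

where $u$ is evaluated on $(\gamma)$.

In (5.3), take $v=-\varepsilon\zeta u\varphi''(y^+)$, where $\zeta$ is smooth, $0\le\zeta\le1$, and $\zeta=0$ near the axes. The lower-order terms of $Lv$ are $O(h\exp(-y^+/2))$. Thus $Lv=\zeta uq\varphi(y^+)$, up to a remainder as in (5.4), and

$$\liminf_{\varepsilon\to0}h^{-1}K_S^2\ge\frac12\int_{-b}^a|u|^2m\,\big(2\sqrt2\,\zeta q-\zeta^2q^2I_0-\zeta^2I_2\big)\,d\xi. \tag{5.6}$$

Let $\zeta\to1$ off the axes. For fixed $\tau>0$, let $m\to\rho+\tau$ boundedly and almost everywhere, keeping $m\ge\tau$. Finally let $\tau\to0$. In this last limit $q\le1$, and $q\to1$ where $\rho>0$. The right-hand sides of (5.5) and (5.6) both tend to $\frac{\sqrt2}2\int|u|^2\rho\,d\xi=\sqrt2\,\Lambda(u)$. ///

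For a staircase $\Lambda=0$, and the corners give the leading term. A corner is *salient* if $G$ occupies one quadrant near it, and *re-entrant* if $G$ occupies three.

**Theorem 5.2.** If $(\gamma)$ is a staircase and $u$ is $C^2$ near $G$, then, as $\varepsilon\to0$,

$$K_S(\varepsilon;u)^2=\Big(\frac2\pi\Sigma(u)+o(1)\Big)\varepsilon\log\frac1\varepsilon,$$

where

$$\Sigma(u):=\sum_{P\text{ salient}}|u(P)|^2+\frac13\sum_{P\text{ re-entrant}}|u(P)|^2.$$

**Proof:** For $y>0$, define real functions $Y,Z$ by $Y-iZ=2K_0(2\sqrt{iy})$, where $K_0$ is the modified Bessel function. Its differential equation and standard expansions ([O], chapter 10) give

$$(yY')'=Z,\qquad(yZ')'=-Y,$$

and, as $y\to0$,

$$Y=-\log y+\text{const}+O(y),\quad yY'=-1+O(y),\quad Z\to\pi/2,\quad Z'=O(|\log y|).$$

At infinity these functions and their derivatives are $O(\exp(-\sqrt y))$. Hence

$$\int_0^\infty Z=1,\qquad\int_0^\infty(Y^2+Z^2)=\big[yZY'-yYZ'\big]_0^\infty=\frac\pi2.$$

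The function $k:=2Z/\pi$ satisfies $k(0)=1$ and $\int_0^\infty\{k^2+((yk')')^2\}=2/\pi$.

Cover $G$ by finitely many discs of radius less than 1, of three kinds:

- disjoint discs centred at the corners, which avoid the axes and meet only the two adjacent sides;
- discs centred on one side, which meet no other side;
- discs that miss $(\gamma)$.

Let $\{\theta_j\}$ be a subordinate smooth partition of unity on $G$. Write $\theta_P$ for the function belonging to a corner $P$, so that $\theta_P(P)=1$.

Near $P$, translate the origin to $P$, and put

$$y:=|st|/\varepsilon,\qquad y_1:=|s|/\varepsilon,\qquad y_2:=|t|/\varepsilon.$$

In each open quadrant, $\varepsilon\partial_s\partial_tH(y)=\operatorname{sgn}(st)(yH')'$. If $H(y)(1+|\log y|)$ is integrable and $B$ is Lipschitz with compact support, then

$$\iint_{\text{quadrant}}B\,H(y)\,ds\,dt=B(P)\,\varepsilon\log\frac1\varepsilon\int_0^\infty H+O(\varepsilon). \tag{5.7}$$

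Indeed, the integral of $H(y)$ over $[0,R]^2$ is $\varepsilon\int_0^{R^2/\varepsilon}H(y)\log(R^2/(\varepsilon y))\,dy$, and that of $(s+t)|H(y)|$ is $O(\varepsilon)$.

*Upper bound.* Take $\psi=u\sum_j\theta_j\psi_j$. On a disc that misses $(\gamma)$, put $\psi_j=1$. On a disc of the second kind, put $\psi_j=1-k(d/\varepsilon)$, where $d$ is the distance to the side. At a salient corner, put $\psi_P=1-k(y)$. At a re-entrant corner, put

$$\psi_P=\begin{cases}1-\frac13k(y)-\frac23k(y_1),&s\le0\le t,\\[2pt]1+\frac13k(y)-\frac23k(y_1)-\frac23k(y_2),&s,t\le0,\\[2pt]1-\frac13k(y)-\frac23k(y_2),&t\le0\le s.\end{cases}$$

The formulae agree on their common edges. Thus $\psi$ is continuous, vanishes on $(\gamma)$, and is $C^2$ off finitely many characteristics, with $\psi_{st}\in L^2$. Adding its double increments over rectangles shows that $\psi=V^*\psi_{st}$.

The functions of one variable in these formulae have norm $O(\sqrt\varepsilon)$ and zero mixed derivative. Also, $\varepsilon\|\nabla\psi_j\|=O(\sqrt\varepsilon)$ on each disc. Hence only the multiples of $k(y)$ contribute to the leading term of (5.2). By (5.7), a salient corner contributes $\frac2\pi|u(P)|^2\varepsilon\log(1/\varepsilon)$. A re-entrant corner contributes $3\cdot\frac19$ times that expression.

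*Lower bound.* Take

$$v=\sum_Pc_P\theta_Pu(P)\,v_P,\qquad v_P:=\varepsilon\,[Y(y)-Y(y_1)-Y(y_2)],$$

with constants $c_P$ to be chosen. The logarithmic singularities cancel, so $v$ is continuous. It vanishes near the original axes, and $v\in\operatorname{ran}V$ by the same argument with double increments. Since $y\le y_1$,

$$|\partial_sv_P|=\frac\varepsilon{|s|}\Big|\int_y^{y_1}Z\Big|\le C\min(1,\varepsilon/|s|)\exp(-\sqrt y/2).$$

The $L^1$ norm and the squared $L^2$ norm of this function are $O(\varepsilon)$. The same holds for $\partial_tv_P$ and $v_P$. Consequently

$$Lv=\sum_Pc_P\theta_Pu(P)\operatorname{sgn}(st)Z(y)+R,\qquad\|R\|_{L^1}+\|R\|^2=O(\varepsilon).$$

Moreover, $v/\varepsilon$ differs from $\sum_Pc_P\theta_Pu(P)Y(y)$ by $O(\sqrt\varepsilon)$ in norm.

We insert these expressions in (5.3) and use (5.7). At a salient corner, the coefficient of $|u(P)|^2\varepsilon\log(1/\varepsilon)$ is $2c_P-\frac\pi2c_P^2$, whose maximum is $2/\pi$. At a re-entrant corner, the three signs add up to $-1$. The coefficient is then $-2c_P-\frac{3\pi}2c_P^2$, whose maximum is $2/(3\pi)$. These values match the upper bound. ///

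**Corollary 5.1.** The order $r(\delta)$ in theorem 4.1 has the following properties as $\delta\to0$.

(a) For every curve, $c(\delta\log(1/\delta))^{1/3}\le r(\delta)\le C\delta^{1/5}$.

(b) We have $r(\delta)\asymp\delta^{1/5}$ if and only if $(\gamma)$ is partly oblique.

(c) For a staircase, $r(\delta)\asymp(\delta\log(1/\delta))^{1/3}$.

(d) For every $\beta\in(1/5,1/3)$, some curve has $r(\delta)\asymp\delta^\beta$.

**Proof:** Part (a) follows from (2.3) and (2.4). Theorems 3.1 and 5.1, with $S=V$ and $u=1$, give $w(\varepsilon)\asymp\sqrt\varepsilon$ for a partly oblique curve and $w(\varepsilon)=o(\sqrt\varepsilon)$ otherwise. This proves (b). Theorem 5.2 gives (c) in the same way. For every $p>1$, appendix A supplies a curve with $w(\varepsilon)\asymp\varepsilon^{1-1/(2p)}$. Its exponent is $\beta=(2p-1)/(6p-1)$, which proves (d). ///

We now ask how much can be gained by using the state and co-state equations in another way. Let $\mathcal K(\tilde x)$ be the Krylov space, that is, the closed linear span of the functions $(S^*S)^jS^*\tilde x$, $j\ge0$. It contains the minimizers

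$$\hat u_\varepsilon=(\varepsilon^2+S^*S)^{-1}S^*\tilde x$$

and all estimates obtained by spectral filtering. It also contains all gradient, conjugate gradient and iterated Tikhonov iterates started from zero, whatever the step sizes and the stopping rule. With suprema over all $\delta$-observations, put

$$\mathcal E_*(\delta):=\sup_{\tilde x}\operatorname{dist}\big(u^\dagger,\mathcal K(\tilde x)\big),\qquad\mathcal E(\delta):=\inf_{\varepsilon>0}\sup_{\tilde x}\|\hat u_\varepsilon-u^\dagger\|.$$

Thus $\mathcal E_*$ is a lower bound for all these methods, even if they are tuned with knowledge of $u^\dagger$. In particular, $\mathcal E_*\le\mathcal E$.

**Theorem 5.3.** Let the system be linear and unconstrained, and let $\delta\to0$.

(a) If $\Lambda=\Lambda(u^\dagger)>0$, then

$$\mathcal E_*(\delta)\sim5^{1/10}(4\Lambda/\pi)^{2/5}\delta^{1/5},\qquad\liminf\frac{\mathcal E_*(\delta)}{\mathcal E(\delta)}>0.97.$$

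(b) If $(\gamma)$ is a staircase and $\Sigma=\Sigma(u^\dagger)>0$, then

$$\mathcal E_*(\delta)\sim\Big(\frac{8\Sigma}{\sqrt3\,\pi^2}\,\delta\log\frac1\delta\Big)^{1/3},\qquad\liminf\frac{\mathcal E_*(\delta)}{\mathcal E(\delta)}>0.94.$$

**Proof:** The operator $S$ is compact and injective. Let $\Pi_\varepsilon$ be the spectral projection of $(S^*S)^{1/2}$ for $[0,\varepsilon]$, and put $\nu(\varepsilon):=\|\Pi_\varepsilon u^\dagger\|^2$. By (5.1),

$$K_S(\varepsilon;u^\dagger)^2=\int_0^\infty\frac{\varepsilon^2}{\varepsilon^2+\sigma^2}\,d\nu(\sigma).$$

We use Karamata's Tauberian theorem for the Stieltjes transform ([BGT], section 1.7) in the following form. If this integral is asymptotic to $\varepsilon^\theta\ell(\varepsilon)$ as $\varepsilon\to0$, where $0<\theta<2$ and $\ell$ is slowly varying, then

$$\nu(\varepsilon)\sim\frac{\sin(\pi\theta/2)}{\pi\theta/2}\,\varepsilon^\theta\ell(\varepsilon).$$

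By theorems 5.1 and 5.2, we have $\theta=1/2$ in case (a) and $\theta=1$ in case (b). Respectively,

$$\nu(\varepsilon)\sim\frac{4\Lambda}\pi\sqrt\varepsilon,\qquad\nu(\varepsilon)\sim\frac{4\Sigma}{\pi^2}\,\varepsilon\log\frac1\varepsilon. \tag{5.8}$$

Integration by parts then gives

$$D(\varepsilon):=\int_{[0,\varepsilon]}\sigma^2d\nu\sim\frac\theta{\theta+2}\,\varepsilon^2\nu(\varepsilon),\qquad\int_0^\infty\frac{\varepsilon^4\,d\nu}{\varepsilon^4+\sigma^4}\sim\frac{\pi\theta/4}{\sin(\pi\theta/4)}\,\nu(\varepsilon). \tag{5.9}$$

We can therefore choose $\varepsilon_*=\varepsilon_*(\delta)$ with $D(\varepsilon_*)\le\delta^2$ and $D(\varepsilon_*)\sim\delta^2$.

The function $\tilde x=S(I-\Pi_{\varepsilon_*})u^\dagger$ is a $\delta$-observation. Its Krylov space is orthogonal to the range of $\Pi_{\varepsilon_*}$. Hence $\mathcal E_*^2\ge\nu(\varepsilon_*)$.

For the converse, take any $\delta$-observation. Let $\sigma_j$ be the singular values of $S$. Let $u_j$ and $\delta_j$ be the coefficients of $u^\dagger$ and $\tilde x-Su^\dagger$ in the corresponding singular systems. Put $g_j:=\min(1,\sigma_j^2/\varepsilon_*^2)$. The estimate $\max(\varepsilon_*^2,S^*S)^{-1}S^*\tilde x$ lies in $\mathcal K(\tilde x)$. By convexity, its error coefficients satisfy

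$$\big(-(1-g_j)u_j+g_j\delta_j/\sigma_j\big)^2\le(1-g_j)u_j^2+\delta_j^2/\varepsilon_*^2.$$

Summation gives

$$\mathcal E_*^2\le\nu(\varepsilon_*)+\big(\delta^2-D(\varepsilon_*)\big)/\varepsilon_*^2\sim\nu(\varepsilon_*).$$

Thus $\mathcal E_*^2\sim\nu(\varepsilon_*)$. Eliminating $\varepsilon_*$ by (5.8) and (5.9) gives the two asymptotic formulae. In case (b), we use $\log(1/\varepsilon_*)\sim\frac23\log(1/\delta)$.

Finally, the Cauchy-Schwarz inequality bounds the error coefficients of $\hat u_\varepsilon$:

$$\Big(\frac{-\varepsilon^2u_j+\sigma_j\delta_j}{\varepsilon^2+\sigma_j^2}\Big)^2\le\frac{\varepsilon^4u_j^2}{\varepsilon^4+\sigma_j^4}+\frac{\delta_j^2}{2\varepsilon^2}.$$

We sum, take $\varepsilon=0.7\,\varepsilon_*$, and use (5.9). This yields

$$\limsup\frac{\mathcal E^2}{\mathcal E_*^2}\le\frac{\pi\theta/4}{\sin(\pi\theta/4)}(0.7)^\theta+\frac\theta{2(\theta+2)(0.7)^2}.$$

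For $\theta=1/2$, the right-hand side is less than $1.0627<(0.97)^{-2}$. For $\theta=1$, it is less than $1.118<(0.94)^{-2}$. ///

## 6. Application to the inverse problem for tsunamis.

In section 6 of [B], the radial velocity $v$ of the water satisfies, in characteristic coordinates, a scalar equation of the form

$$v_{st}=A_1v_s+A_2v_t+A_0v+\kappa u\qquad\text{in }G=\{|s|+|t|\le A\}.$$

Here $\kappa>0$ is a constant, and $u$ is a mixed derivative of the displacement of the sea floor. The coefficients satisfy our assumptions if the depth is positive and of class $C^2$. As in remark 4.1 of [B], the Goursat data on the axes are taken as known, and by linearity we may take them to be zero. The proposed estimate minimizes $\|v-\tilde v\|^2+\lambda\|u\|^2$. We consider it without control constraints.

The square consists of four triangles, each of which is a domain of section 2 after reflection. The operator $u\mapsto v/\kappa$ is the direct sum of the four solution operators, so the quantities $K_S^2$ add. On each side, $|n_1n_2|=1/2$. Theorem 5.1 therefore holds with

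$$\Lambda=\frac1{\sqrt2}\int_{\partial G}|u^\dagger|^2\,d\mu.$$

The proof of theorem 5.3 applies unchanged, with noise level $\delta/\kappa$.

Consequently, for every $C^2$ source that is not identically zero on $\partial G$, the least worst-case error in the Krylov space is asymptotic to

$$5^{1/10}\Big(\frac{2\sqrt2}\pi\int_{\partial G}|u^\dagger|^2\,d\mu\Big)^{2/5}\Big(\frac\delta\kappa\Big)^{1/5}.$$

For small $\delta$, this is more than 97% of the worst-case error of the estimate of [B] with

$$\lambda=0.49\,\kappa^2\Big(\frac{5\pi\delta^2}{4\Lambda\kappa^2}\Big)^{4/5}.$$

The method of [B] is thus nearly the best of its class. For the whole class, one more decimal digit of the source asymptotically requires observations that are $10^5$ times more accurate.

## Appendix A: the area of the boundary layer.

Let $[0,\vartheta(s)]$ be the vertical section of $G$ at $s$, and let $l$ be as in lemma 3.1. Then

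$$e(s,t)=\int_t^{\vartheta(s)}l(s,\tau)\,d\tau.$$

Since $l$ is non-increasing in $\tau$, the function $e(s,\cdot)$ is convex, and it vanishes at $\vartheta(s)$. The length of the vertical section of $G_\varepsilon$ is therefore concave and non-negative in $\varepsilon$. Integration in $s$ gives the concavity of $w$ and (2.2).

Put $F(s):=e(s,0)$, so that $F'=-\vartheta$ almost everywhere. Convexity gives $e(s,t)\le F(s)(1-t/\vartheta(s))$. Hence

$$w(\varepsilon)\ge\int_0^a\vartheta(s)\min\big(1,\varepsilon/F(s)\big)\,ds=\int_0^{|G|}\min(1,\varepsilon/F)\,dF.$$

This is the lower bound in (2.3). For the upper bound, $E(s,t)$ contains a square of side $(\Gamma(\xi)-\eta)/2$. Thus $G_\varepsilon$ lies in the strip $0\le\Gamma(\xi)-\eta\le2\sqrt\varepsilon$, whose area is $(a+b)\sqrt\varepsilon$.

Next we construct the curves of corollary 5.1(d). Let $p>1$, $d_j:=j^{-p}$ and $a=b=\sum_jd_j$. Starting from $(0,b)$, go right by $d_j$ and then down by $d_j$, for $j=1,2,\dots$, and add the end point $(a,0)$. The domain contains the triangle $\{s,t\ge0,\ s+t\le b\}$. Put $N:=\lceil\varepsilon^{-1/(2p)}\rceil$.

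For $j<N$, the layer $G_\varepsilon$ contains a square of side $\sqrt\varepsilon$ at the $j$-th salient corner. Hence $w(\varepsilon)\ge(N-1)\varepsilon$.

For the converse, consider the column of width $d_j$ under the $j$-th step. If $j<N$, its top square of side $d_j$ contributes

$$\varepsilon\big(1+\log(d_j^2/\varepsilon)\big)\le\varepsilon\big(1+2p\log(N/j)\big)$$

to $w(\varepsilon)$. Take a point of the column at depth $\tau$ below that square and at distance $\sigma$ from the right side. It has $e\ge\sigma d_j$ and $e\ge\tau^2/2$. So the rest of the column contributes at most $(\varepsilon/d_j)\sqrt{2\varepsilon}\le\sqrt2\,\varepsilon$. The sum over $j<N$ is $O(N\varepsilon)$.

The columns with $j\ge N$ have total width $O(N^{1-p})=O(N\sqrt\varepsilon)$. In them the layer has thickness at most $d_j+\sqrt{2\varepsilon}\le3\sqrt\varepsilon$. Therefore $w(\varepsilon)\asymp N\varepsilon\asymp\varepsilon^{1-1/(2p)}$.

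## Appendix B: the integral form of the state equation.

After integration by parts, (1.1) becomes $x=Tx+Vu$, where

$$Tx(s,t):=\int_0^t(A_1x)(s,\tau)\,d\tau+\int_0^s(A_2x)(\sigma,t)\,d\sigma+V\big[f(\cdot,x)-(\partial_sA_1+\partial_tA_2)x\big](s,t).$$

For $u\in L^2(G)$, this equation defines the solution. In the equivalent norm $\|\exp(-\rho(s+t))x\|$, integration in either variable has norm at most $1/\rho$. Thus $T$ is a contraction for large $\rho$, and $I-T$ is a bi-Lipschitz bijection of $L^2(G)$. Since $S=(I-T)^{-1}V$, we obtain (2.5).

The operator $V$ is compact and injective. Hence $S$ is injective and maps weakly convergent sequences to strongly convergent ones. The direct method then gives a minimizer of $J_\varepsilon$.

Suppose now that the system is linear. If $v\in\operatorname{ran}V$, the same integration by parts gives $(I-T)v=V(Lv)$, that is, $S(Lv)=v$. The choice $z=Lv$ in (5.1) proves (5.3).

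If $\psi=V^*g$, then $g=\psi_{st}$ and $\psi=S^*(g-T^*g)$, where

$$T^*g=-A_1^\top\psi_s-A_2^\top\psi_t+(A_0-\partial_sA_1-\partial_tA_2)^\top\psi.$$

Thus $\|T^*g\|\le C\|\psi\|_{H^1}$, which proves (5.2).
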